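# Optimizing Mixed-Integer Programs by Plain Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmentation oracle receives a feasible point and a linear objective, and returns an arbitrary better point if there is one. For 0/1 programs it is as strong as linear optimization, and it can drive lazy conditional gradient algorithms. For general integer variables, the known polynomial reductions need a stronger oracle, such as directed augmentation. We show that plain augmentation suffices. For every class of mixed-integer programs closed under changing variable bounds, optimization, augmentation, and the yes/no test for optimality are equivalent in deterministic polynomial time. For a single feasible region, polynomially many calls to an augmentation oracle and to a separation oracle for the linear relaxation suffice, whereas either oracle alone needs exponentially many. In this second setting the only step not known to take polynomial time is lattice basis reduction.

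## 1 Introduction

Conditional gradient algorithms solve problems of the form

$$\min_{x\in\operatorname{conv}X}f(x),\qquad X=P\cap(\mathbb Z^p\times\mathbb R^{n-p}),$$

with $f$ smooth and convex and $P$ a polytope, by repeatedly minimizing linear functions over $X$. Braun, Pokutta, and Zink (2016) showed that a *weak separation oracle* is enough for this purpose. Such an oracle finds a point with a prescribed improvement, or certifies that no large improvement exists. For $X\subseteq\{0,1\}^n$ they built it from an oracle that promises nothing about the size of the improvement.

> **Oracle 1: Augmentation $\mathrm{AUG}_X(c,x)$**
>
> **Input:** rational objective $c$, point $x\in X$
>
> **Output:** any $y\in X$ with $cy<cx$, or the assertion that $x$ is optimal

Their construction, like the classical reductions of optimization to augmentation, depends on the small range of the variables. If the variables range up to $U$, the oracle may answer with steps of relative length $1/U$, whereas we want a bound polynomial in $\log U$. For general integral polytopes they therefore refer to the stronger *directed* augmentation oracle. This leaves three questions:

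1. Do arbitrary improving points suffice when variables have a large range or are continuous?
2. Must the oracle return a point at all?
3. What else has to be known about $X$?

We show that arbitrary improving points do suffice, and that a yes/no answer is enough if the oracle accepts different variable bounds. For a fixed $X$, augmentation alone is too weak, but together with separation over $P$ it gives a polynomial number of calls.

The difficulty is the following. Short steps need no oracle, since they can be found by linear programming and rounding. However, the oracle may keep returning short steps until the current point is *exactly* optimal with respect to them. Restoring this exactness after every long step leads to an exponential recursion.

We instead build a chain of objectives $w_0,\dots,w_T$, where $w_0$ is the given one. Each $w_t$ has its own space of short directions. On this space the linear part of $w_{t+1}$ is a positive multiple of that of $w_t$, and the last objective is constant along its short directions. We then carry an exact optimum backwards along the chain. A minimizer of $w_{t+1}$ has no short improving step for $w_t$, so the oracle is forced to take long steps.

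### Related Work

For 0/1 programs, the equivalence of augmentation and optimization is due to Grötschel and Lovász (1995) and Schulz, Weismantel, and Ziegler (1995). Schulz (2009) treats optimality testing, and Deza and Pokutta (2026) give recent bounds on the number of augmentations.

For general integer programs, the closest result is that of Schulz and Weismantel (2002), developed further by Le Bodic et al. (2018). It reduces optimization to directed augmentation, in which the positive and negative parts of a step have separate costs. The required queries can be written as plain ones after replacing the constraint matrix $A$ by $[A,-A]$, but this is a different program, and it can be much harder (Remark 6.3).

Other polynomial reductions ask for a step at least as good as the best Graver step (Hemmecke, Onn, and Weismantel, 2011; Koutecký, Levin, and Onn, 2018). To our knowledge, all previous general bounds for plain augmentation, optimality tests, or arbitrary improving pivots are polynomial in $U$ rather than $\log U$ (Onn, 2007; Chubanov, 2021; Del Pia and Michini, 2022).

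We use several known ideas. Separating thin directions from those in which one can round goes back to Lenstra (1983). Parametric pivoting is due to Gass and Saaty (1955), and Chubanov (2021) moves between optimal vertices with an optimality test. Our scaled quadratic penalty adapts the penalties of Schulz and Weismantel (2002) and Braun, Pokutta, and Zink (2016). Counting stages by the growth of a determinant is standard. The new ingredients are the chain of objectives and the transport of exact optima modulo short directions.

### Contribution

1. *Equivalence for mixed-integer programs.* Optimization over $\{x\in\mathbb Z^p\times\mathbb R^{n-p}:Ax=b,\ l\le x\le u\}$ reduces in deterministic polynomial time to optimality tests for the same $A$ and $b$ with other bounds. No feasible starting point is needed (Theorem 5.1).

2. *A single feasible region.* Polynomially many calls to $\mathrm{AUG}_X$ and to a separation oracle for $P$ suffice. Alternatively, the total time can be made $2^{O(\sqrt p\log p)}$ times a polynomial (Theorem 5.2). Each oracle alone needs exponentially many calls (Proposition 6.2).

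3. *Weak separation.* Lazy conditional gradient algorithms run on arbitrary mixed-integer hulls with plain augmentation and polynomial overhead in oracle calls (Corollary 6.1).

### Outline

Section 2 fixes notation. Section 3 shows how to transport an optimum between objectives, and Section 4 builds the chain, assuming a routine that finds short directions. Section 5 implements that routine in two ways and proves the main theorems. Section 6 contains the application to conditional gradients and the lower bounds.

## 2 Preliminaries

Objectives and constraint normals are row vectors, and $\nabla w$ is the linear part of an affine function $w$. All data are rational, and *size* means binary encoding length. A *Euclidean norm* is given as $\|z\|=\|Mz\|_2$ for a rational matrix $M$ of full column rank. Inner products and orthogonal projections refer to this norm.

Let $n,U\ge2$ be integers, and put

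$$G=\mathbb Z^p\times\mathbb R^{n-p},\qquad \varphi=\lceil n\log_2(nU)\rceil,\qquad \Delta=2^\varphi .$$

Then $\varphi\ge 2n$ and $\Delta\ge(nU)^2\ge4nU$.

The polytope $P\subseteq[-U,U]^n$ is defined by a possibly exponential system of inequalities $ax\le\beta$, where $\beta$ and the entries of $a$ are integers of absolute value at most $U$. The *slack* of such an inequality is $s(x)=\beta-ax$. The oracle $\mathrm{SEP}_P$ confirms that a point is in $P$ or returns a violated inequality of the system. We write $X=P\cap G$.

A point $x\in X$ is *basic* if it is a vertex of the slice $\{y\in P:y_j=x_j\text{ for }j\le p\}$. If $p=n$, all points of $X$ are basic. By Cramer's rule, the coordinates of a basic point have a common denominator of at most $\Delta$. Hence:

* every slack at a basic point is $0$ or at least $1/\Delta$;
* if $c$ has common denominator $q$ and $x,y$ are basic, then $|c(x-y)|$ is $0$ or at least $1/(q\Delta^2)$.

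We recall the following form of linear programming with a separation oracle.

**Lemma 2.1** (Grötschel, Lovász, and Schrijver, 1988, Theorem 6.4.9 and Lemma 6.5.15). *Let a possibly empty polytope in $\mathbb R^k$ be given by an oracle returning violated members of a defining system, with a known bound on the size of each member. For any linear objective, one finds in oracle-polynomial time either a minimizer and a basic optimal dual solution, or a basic Farkas certificate of emptiness. The dual solution or certificate uses at most $k+1$ of the returned inequalities.*

The dual statements hold because the inequalities returned during the run form an explicit system on which the run, and thus the answer, is the same.

Linear programming over a slice turns any point of $X$ into a basic point that is no worse. So every objective has a basic minimizer, and we may assume that $\mathrm{AUG}_X$ returns basic points.

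We also need the usual size reduction of lattice bases.

**Lemma 2.2.** *Let $z_1,\dots,z_k$ be linearly independent elements of an additive group $\Gamma\subseteq\mathbb R^n$. Suppose each is within distance $\eta$ of the span of its predecessors in a Euclidean norm. Then their span has a basis of elements of $\Gamma$ of norm at most $n\eta$.*

*Proof.* Subtract integer multiples of $z_{i-1},\dots,z_1$ from $z_i$, in this order, so that its Gram–Schmidt coefficients have absolute value at most $1/2$. All Gram–Schmidt vectors have norm at most $\eta$. ∎

## 3 Transporting Optimal Solutions

### 3.1 A single pivot

We first make the oracle return an improving point that is itself optimal for a known objective.

**Lemma 3.1.** *Let $g,h\in\mathbb Z^n$, and let $x$ be a basic minimizer of $g$ over $X$. Using $\mathrm{AUG}_X$, a polynomial-time procedure $\mathrm{PIVOT}(x,g,h)$ does one of the following:*

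1. *It certifies that $x$ minimizes $h$.*
2. *It returns a basic point $y$ with $hy<hx$, together with an objective $g'=\alpha_1g+\alpha_2h$ that $y$ minimizes over $X$. Here $\alpha_1\ge1$ and $\alpha_2\ge0$ are integers, and $\|g'\|_\infty\le2\Delta^3\|g\|_\infty\|h\|_\infty$.*

*Proof.* One call decides whether $x$ minimizes $h$. Suppose it does not. For basic $y$ with $hy<hx$, let

$$\rho(y)=\frac{g(y-x)}{h(x-y)}\ge0,$$

and let $\rho^*$ be the least of these values. Clearing the denominators of $x-y$ writes $\rho(y)$ as a fraction with numerator at most $\Delta^3\|g\|_\infty$ and denominator at most $B=\Delta^3\|h\|_\infty$. Distinct values therefore differ by at least $B^{-2}$.

Let $\rho\ge0$. Since $x$ minimizes $g$, a basic point $y$ improves on $x$ for $g+\rho h$ exactly when $hy<hx$ and $\rho(y)<\rho$. One oracle call thus decides whether $\rho\le\rho^*$.

Bisection finds $\rho\in(\rho^*,\rho^*+B^{-2})$. The point $y$ returned for this $\rho$ satisfies $\rho(y)=\rho^*$. It ties with $x$ for $g+\rho^*h$, and so it minimizes that objective. Finally, write $\rho^*=\alpha_2/\alpha_1$ in lowest terms. ∎

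### 3.2 The transport algorithm

Algorithm 1 starts from a minimizer of $g$ and pivots to a minimizer of $w$. It rewards distance from the starting point, so that every long pivot makes measurable progress. The directions of short pivots are collected in a subspace $V$ and projected out. Objectives are scaled by positive factors to integer vectors before they are passed to $\mathrm{PIVOT}$.

> **Algorithm 1: Transport**
>
> **Input:** affine function $w$ with common denominator $q$, Euclidean norm, numbers $R\ge1$ and $0<\eta\le1$, objective $g$ with a basic minimizer $o$
>
> **Output:** a basic minimizer of $w$ over $X$
>
> 1. Set $V\leftarrow\{0\}$.
> 2. Let $\pi$ be the orthogonal projection onto $V^\perp$. Set $x\leftarrow o$, $\bar g\leftarrow g$, $\mu\leftarrow1/(100R)$.
> 3. Set $h\leftarrow\nabla w-2\mu\langle\pi(x-o),\cdot\,\rangle$ and call $\mathrm{PIVOT}(x,\bar g,h)$.
> 4. If $x$ minimizes $h$ and $32\mu R^2<1/(q\Delta^2)$, return $x$.
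> 5. If $x$ minimizes $h$, halve $\mu$ and go to Line 3.
> 6. Let $(y,g')$ be the output of the pivot. If $\|\pi(y-x)\|<\eta$, set $V\leftarrow V+\mathbb R(y-x)$ and go to Line 2.
> 7. Set $(x,\bar g)\leftarrow(y,g')$ and go to Line 3.

**Theorem 3.2.** *Suppose that $w(o)\le R$, and that for some additive group $\Gamma\subseteq\mathbb R^n$ and some $\alpha>0$:*

* *(T1) $\|x-y\|\le w(x)+w(y)$ for all $x,y\in X$;*
* *(T2) $x-y\in\Gamma$ for all basic $x,y$ with $w(x),w(y)\le3R$;*
* *(T3) $gz=\alpha\,\nabla w\,z$ for all $z\in\Gamma$ with $\|z\|\le n\eta$.*

*Then Algorithm 1 is correct. Its running time and its number of calls to $\mathrm{AUG}_X$ are polynomial in $\varphi$, the size of its input, and $R/\eta$.*

*Proof.* Let $x^*$ be a basic minimizer of $w$, and put $w^*=w(x^*)$. By (T1) and the choice of $o$, we have $0\le w^*\le R$. Define

$$F_\mu(x)=w(x)-\mu\|\pi(x-o)\|^2 .$$

For the objective $h$ of Line 3,

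$$F_\mu(y)=F_\mu(x)+h(y-x)-\mu\|\pi(y-x)\|^2. \tag{1}$$

We prove by induction that, whenever Line 3 is reached,

$$w(x)\le3R\qquad\text{and}\qquad F_\mu(x)\le w^*+100\mu R^2. \tag{2}$$

This holds after Line 2, where $100\mu R^2=R$. Assume (2). Then $\|x-o\|\le4R$ by (T1), so for all $z$,

$$|(h-\nabla w)z|\le8\mu R\|z\|\le\|z\|/7. \tag{3}$$

Suppose first that $x$ minimizes $h$. By (3) and (T1),

$$w(x)-w^*\le8\mu R\|x-x^*\|\le32\mu R^2. \tag{4}$$

As $F_{\mu/2}\le w$, the bounds (2) survive the halving of $\mu$. Since $x$ and $x^*$ are basic, (4) also shows that the point returned in Line 4 is optimal.

Suppose instead that the pivot returns $y$. From $h(y-x)<0$, (3), and (T1) we get

$$w(y)-w(x)<\frac{w(x)+w(y)}7 .$$

Thus $w(y)\le4R$, and so $\|y-o\|\le5R$. By (1) we have $F_\mu(y)\le F_\mu(x)\le2R$, whence

$$w(y)\le2R+25\mu R^2\le3R .$$

So (2) holds for $y$, which completes the induction. Moreover, $y-x\in\Gamma$ by (T2).

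Next we bound the number of restarts. We show, again by induction, that

$$\bar g\text{ agrees on }V\text{ with a positive multiple of }\nabla w. \tag{5}$$

The space $V$ is spanned by elements of $\Gamma$, each within distance $\eta$ of the span of the earlier ones. Lemma 2.2 and (T3) therefore give (5) after Line 2. Line 7 preserves (5), because $h=\nabla w$ on $V$.

It follows that no pivot has $y-x\in V$. Otherwise $\nabla w(y-x)=h(y-x)<0$, and (5) would give $\bar g(y-x)<0$, although $x$ minimizes $\bar g$. Hence each restart increases $\dim V$, and there are at most $n$ restarts.

Between restarts, $\mu$ takes $O(\log(q\Delta R))$ values. For each of them, $F_\mu(x)$ stays in $[w^*-16\mu R^2,\ w^*+100\mu R^2]$. By (1), every execution of Line 7 decreases it by at least $\mu\eta^2$. So Line 7 is executed at most $116R^2/\eta^2$ times per value of $\mu$.

It remains to bound the sizes. Each $h$ is computed from the input, from $\mu$, and from $O(n)$ basic points, so it has polynomial size. By Lemma 3.1, each pivot adds only a polynomial to the size of $\bar g$. ∎

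## 4 Optimization through Augmentation

Put $\delta=1/(8n^2)$. In this section we assume the following routine, whose quality is measured by an integer $\gamma\ge1$.

> **Oracle 2: Short directions $\mathrm{SHORT}_\gamma(S,\|\cdot\|)$**
>
> **Input:** rational subspace $S$, Euclidean norm
>
> **Output:** linearly independent $d_1,\dots,d_k\in G\cap S$ (possibly $k=0$), of norm at most $\delta$ and of size polynomial in the input size, whose span contains every $z\in G\cap S$ with $\|z\|\le\delta/\gamma$

### 4.1 Rounding along short directions

The next objective in the chain is obtained by adding a nonnegative combination of slacks. The following lemma supplies this combination, together with a feasible point at which it is small.

**Lemma 4.1.** *Let $x\in X$, let $d_1,\dots,d_k\in G$ be linearly independent with span $W$, and let $h$ be an objective that does not vanish on $W$. Put $m(a)=k\max_i|ad_i|$.*

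*Using $\mathrm{SEP}_P$, one finds in polynomial time a point $x'\in X$ with $hx'\le hx$ and a function $\psi=\sum_j\lambda_js_j$. The sum runs over at least one and at most $k+1$ inequalities of $P$, each with $\lambda_j>0$ and $m(a_j)>0$. Moreover,*

$$\nabla\psi=\kappa h\ \text{ on }W\text{ for some }\kappa\ge0,\qquad \psi(x')\le2\sum_j\lambda_jm(a_j). \tag{6}$$

*Proof.* Consider the polytope

$$Q=\{v\in x+W:\ v\pm kd_i\in P\text{ for all }i\}.$$

Within $x+W$ it is described by the inequalities $s(v)\ge m(a)$. Those with $m(a)=0$ can be dropped, since their slack is constant on $x+W$ and nonnegative at $x$. We can separate over $Q$ with $2k$ calls to $\mathrm{SEP}_P$. Apply Lemma 2.1 to minimize $h$ over $Q$, in the coordinates $v=x+\sum_i\xi_id_i$.

If $Q$ is empty, the Farkas multipliers make $\sum_j\lambda_j(s_j-m(a_j))$ a negative constant on $x+W$. Then (6) holds with $\kappa=0$ and $x'=x$.

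Otherwise, let $v=x+\sum_i\xi_id_i$ be optimal. The dual multipliers satisfy $\nabla\psi=h$ on $W$, so they are not all zero. Their inequalities are tight: $s_j(v)=m(a_j)$.

Put $\hat x=x+\sum_i\lfloor\xi_i\rfloor d_i\in G$. Every inequality of $P$ satisfies $|s(\hat x)-s(v)|\le m(a)$. Therefore $\hat x\in X$ and $s_j(\hat x)\le2m(a_j)$.

Let $x'$ be whichever of $x$ and $\hat x$ is better for $h$. Both lie in $x+W$, where $\psi$ and $h$ differ by a constant. Hence $\psi(x')\le\psi(\hat x)$, and (6) holds with $\kappa=1$. ∎

Multiplying all $\lambda_j$ by the same positive number preserves (6).

### 4.2 The reduction

We use the constants

$$N=15n\varphi,\qquad R=2N,\qquad Y=\Delta^4,\qquad \eta=\frac{\delta}{n\gamma}.$$

Since $\varphi\ge2n\ge4$, we have $N\le\Delta^2$ and $3R\Delta<Y$.

The algorithm is given a subspace $S_0\supseteq P-P$, defined by at most $n$ integer equations with coefficients of absolute value at most $U$. The choice $S_0=\mathbb R^n$ is always valid.

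> **Algorithm 2: Optimization by plain augmentation**
>
> **Input:** objective $c\ne0$, basic point $x_0\in X$, subspace $S_0$
>
> **Output:** a minimizer of $c$ over $X$
>
> 1. Set $w_0(x)=(cx/\|c\|_\infty+3nU)/\Delta$, $\ \|z\|_{(0)}=\|z\|_2/\Delta$, and $t\leftarrow0$.
> 2. Call $\mathrm{SHORT}_\gamma(S_t,\|\cdot\|_{(t)})$, and let $W_t$ be the span of its output $d_1,\dots,d_k$. If $\nabla w_t$ vanishes on $W_t$, set $T\leftarrow t$ and go to Line 8.
> 3. Apply Lemma 4.1 to $x_t$ and $h=\nabla w_t$, obtaining $x'$ and $\psi$. Multiply the $\lambda_j$ by the largest factor $2^e$, $e\in\mathbb Z$, after which $\sum_j\lambda_jm(a_j)\le1$ and $\max_j\lambda_j\le2Y$.
> 4. Set $w_{t+1}=w_t+\psi$. Choose a basic point $x_{t+1}$ with $w_{t+1}(x_{t+1})\le w_{t+1}(x')$.
> 5. If some $\lambda_j>Y$, choose one such $j$, set $S_{t+1}=S_t\cap\ker a_j$, and keep the norm.
> 6. Otherwise keep the subspace, and choose $j$ maximizing $\lambda_jm(a_j)$. With $\sigma$ the power of two in $(\lambda_j/2,\lambda_j]$, set $\|z\|_{(t+1)}^2=\|z\|_{(t)}^2+(\sigma a_jz)^2$.
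> 7. Increase $t$ and go to Line 2.
> 8. Set $g\leftarrow0$ and $o\leftarrow x_T$.
> 9. For $t=T,\dots,0$: replace $o$ by the output of Algorithm 1 on $(w_t,\|\cdot\|_{(t)},R,\eta,g,o)$, and then set $g\leftarrow\nabla w_t$.
> 10. Return $o$.

Line 5 handles continuous variables. It records that an inequality has become so expensive that all relevant basic points satisfy it with equality.

**Theorem 4.2.** *Algorithm 2 is correct. Counting each oracle call as one step, its running time is polynomial in $n$, $\log U$, the size of $c$, and $\gamma$. It calls $\mathrm{SHORT}_\gamma$ at most $N$ times.*

*Proof.* We bound the length of the chain, establish its invariants, check the transports, and finally bound all sizes.

*Length of the chain.* In Line 5 we have $m(a_j)>0$, so $a_j$ does not vanish on $W_t\subseteq S_t$. The dimension of $S_t$ drops, and so this case occurs at most $n$ times.

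In Line 6, the maximality of the factor in Line 3 implies $\sum_j\lambda_jm(a_j)>1/2$. For the chosen $j$ and some $i$, it follows that

$$\sigma|a_jd_i|>\frac1{4k(k+1)}\ge\delta\ge\|d_i\|_{(t)}. \tag{7}$$

Write $\|z\|_{(t)}^2=z^\top H_tz$. By (7) and the Cauchy–Schwarz inequality, $\sigma^2a_jH_t^{-1}a_j^\top>1$. Hence

$$\det H_{t+1}=(1+\sigma^2a_jH_t^{-1}a_j^\top)\det H_t>2\det H_t .$$

On the other hand, $\sigma\le Y$. So for $t\le N$, every eigenvalue of $H_t$ is at most $1+NY^2nU^2\le\Delta^{12}$. Thus

$$2^{t-n}\Delta^{-2n}\le\det H_t\le\Delta^{12n},$$

which gives $t\le n+14n\varphi<N$. Therefore Line 8 is reached with $T<N$.

*Invariants.* On $P$ we have $2nU/\Delta\le w_0\le1$. Since $\psi\ge0$ on $P$, the functions $w_t$ are nondecreasing in $t$ there. By Lemma 4.1 and Line 3, $w_{t+1}(x_{t+1})\le w_t(x_t)+2$. Consequently

$$w_t(x_t)\le1+2t\le R. \tag{8}$$

Condition (T1) holds for $w_0$ and $\|\cdot\|_{(0)}$, because $\|x-y\|_2\le2nU$ on $P$. It passes from $t$ to $t+1$, since Line 6 increases the norm of $x-y$ by at most

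$$\sigma|s_j(x)-s_j(y)|\le\psi(x)+\psi(y).$$

Condition (T2) holds for $w_t$ with $\Gamma_t=G\cap S_t$. To see this, let $s$ be the slack of an inequality used in Line 5 before stage $t$. Then $w_t\ge Ys$ on $P$. A basic point with $w_t\le3R$ therefore has $s\le3R/Y<1/\Delta$, and so $s=0$. The difference of two such points lies in $G\cap S_t$.

*The transports.* Every $z\in\Gamma_t$ with $\|z\|_{(t)}\le n\eta=\delta/\gamma$ lies in $W_t$. It is thus enough to check (T3) on $W_t$.

For $t=T$, the point $x_T$ minimizes $g=0$, and both $g$ and $\nabla w_T$ vanish on $W_T$. Also $w_T(x_T)\le R$ by (8). Theorem 3.2 yields a basic minimizer of $w_T$.

For $t<T$, assume that $o$ is a basic minimizer of $w_{t+1}$. By (6), $g=\nabla w_{t+1}$ equals $(1+\kappa)\nabla w_t$ on $W_t$. Furthermore,

$$w_t(o)\le w_{t+1}(o)\le w_{t+1}(x_{t+1})\le R .$$

Theorem 3.2 yields a basic minimizer of $w_t$. The final point minimizes $w_0$, and hence $c$.

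*Sizes.* Below, $\mathrm{poly}(\varphi)$ denotes polynomials that do not depend on $t$. From $\|d_i\|_2\le\Delta\delta$ and (7) we get $\sigma>\Delta^{-2}$. Each $\sigma$ is a power of two that is at most $Y$, so all the norms have size $\mathrm{poly}(\varphi)$. The same holds for the subspaces $S_t$, hence for the $d_i$, and for the basic points $x_t$.

Since $\lambda_j\le2Y$ after scaling, the coefficients of $w_t$ have absolute value at most $2^{\mathrm{poly}(\varphi)}$. Let $q_t$ be their least common denominator.

Before scaling, the multipliers in Line 3 form a basic solution of a linear system whose matrix has size $\mathrm{poly}(\varphi)$. Its right-hand side is $(\nabla w_t\,d_i)_i$, or a unit vector in the Farkas case. By Cramer's rule, these multipliers are at most $2^{\mathrm{poly}(\varphi)}$, and the numbers $q_t\lambda_j$ have a common denominator of at most $2^{\mathrm{poly}(\varphi)}$. The scaling factor is therefore at least $2^{-\mathrm{poly}(\varphi)}$, and

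$$q_{t+1}\le q_t\,2^{\mathrm{poly}(\varphi)} .$$

Thus all $w_t$ have polynomial size. Finally $R/\eta=240n^4\varphi\gamma$, so Theorem 3.2 gives the stated running time. ∎

## 5 Finding Short Directions

### 5.1 Through augmentation

Fix $A$, $b$, and $p$. For finite rational bounds $l,u$, write

$$X(l,u)=\{x\in G:Ax=b,\ l\le x\le u\}.$$

An *optimality test* receives bounds $l,u$, an objective $c$, and a point $x\in X(l,u)$. It says only whether $x$ minimizes $c$ over $X(l,u)$.

**Theorem 5.1.** *Given an optimality test for $(A,b,p)$, one can minimize any linear objective over any $X(l,u)$, or detect that this set is empty, in deterministic polynomial time.*

*Consequently, optimization, augmentation, and optimality testing are polynomial-time equivalent for every class of mixed-integer programs that is closed under changing variable bounds.*

*Proof.* Optimization clearly provides augmentation, and augmentation provides the test. We prove the converse in three steps.

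*From the test to augmentation.* Suppose that $x$ is not optimal, and process the coordinates $j=1,\dots,p$ in turn. At least one of the restrictions $y_j\ge x_j$ and $y_j\le x_j$ leaves $x$ non-optimal. By symmetry, assume the first does.

By bisection within the current bounds, find the least integer $r\ge x_j$ such that $x$ stays non-optimal under $x_j\le y_j\le r$, and impose these bounds. Every remaining improving point has $y_j=r$. After $p$ rounds we know the integer coordinates of an improving point, and linear programming supplies the others.

*From augmentation to optimization, given a feasible point.* Clear denominators, choose $U$ to bound all the data, and run Algorithm 2 with $S_0=\ker A$. It remains to implement Line 2.

The rows of $A$ have $m(a)=0$, so Lemma 4.1 only ever selects variable bounds. Hence each $H_t$ is diagonal, and

$$S_t=\{z:Az=0,\ z_j=0\text{ for }j\in J\}$$

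for some index set $J$. Put $r_j=0$ for $j\in J$. For the other $j$, choose a power of two $r_j$ with

$$\frac{\delta}{2n}<r_j\sqrt{(H_t)_{jj}}\le\frac\delta n .$$

Consider the set

$$Z=\{z\in G:Az=0,\ -r\le z\le r\}.$$

It is contained in $G\cap S_t$, and all its elements have norm at most $\delta$. It contains every element of $G\cap S_t$ of norm at most $\delta/(2n)$. So a basis of $\operatorname{span}Z$ chosen from $Z$ is a valid answer with $\gamma=2n$.

Since $x_0+Z=X(x_0-r,x_0+r)$, we can augment over $Z$. Given the vectors chosen so far, compute a basis of the linear functionals that vanish on them. Call $\mathrm{AUG}_Z(h,0)$ for each $h$ in this basis.

If some call returns a point, that point is independent of the chosen vectors, and we add it and repeat. It has polynomial size because it is a basic point of $Z$. If no call returns a point, then each $h$ vanishes on $Z$, because $Z=-Z$. The chosen vectors then span $Z$. This takes $O(n^2)$ calls, and Theorem 4.2 applies.

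*Finding a feasible point.* Eliminating the continuous variables and computing a Hermite normal form yields, in polynomial time, a point $x\in G$ with $Ax=b$ or a proof that none exists. Widen the bounds so that they contain $x$, and then restore them one at a time.

To restore $l_j$, maximize the $j$th coordinate over the current region. This region contains $X(l,u)$, so a maximum below $l_j$ proves that $X(l,u)$ is empty. Otherwise the maximizer stays feasible when $l_j$ is restored. Upper bounds are symmetric, so at most $2n$ optimizations are needed. ∎

### 5.2 Through lattice reduction

If the oracle accepts only one region $X$, we compute short directions without it. We use two deterministic algorithms for a rational lattice of rank at most $p$:

* A shortest nonzero vector can be found in time $2^{O(p)}$ times a polynomial in the input size (Micciancio and Voulgaris, 2013).
* For any block size $2\le k\le p$, a $k^{O(p/k)}$-approximate shortest vector can be found in time $k^{O(k)}$ times a polynomial (Schnorr, 1987).

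**Theorem 5.2.** *Given $\mathrm{AUG}_X$, $\mathrm{SEP}_P$, and a point of $X$, a minimizer of $c$ over $X$ can be found deterministically within either of the following bounds, where polynomials are in $n$, $\log U$, and the size of $c$.*

1. *Polynomially many oracle calls. All other work takes polynomial time, except for polynomially many shortest vector computations in rank at most $p$. Any fixed polynomial approximation factor suffices for these.*
2. *Total time $2^{O(\sqrt p\log(p+2))}$ times a polynomial, including the oracle calls.*

*Proof.* We implement $\mathrm{SHORT}_\gamma$ with $\gamma=n\gamma_0$ from a $\gamma_0$-approximate shortest vector algorithm.

Let $\Gamma=G\cap S$ and $V_0=\{z\in S:z_1=\dots=z_p=0\}$. Using the Hermite normal form, compute a rational lattice $\Lambda$ of rank at most $p$ with $\Gamma=V_0+\Lambda$. Start a list with a rational basis of $V_0$, scaled so that its vectors have norm at most $\delta/n$.

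Let $V$ be the span of the list. The orthogonal projection of $\Gamma$ onto $V^\perp$ is a rational lattice of rank at most $p$. Stop if this lattice is zero, or if the approximate shortest vector found in it is longer than $\delta/n$. Otherwise lift that vector to $\Lambda$, size-reduce it as in Lemma 2.2, append it to the list, and repeat.

At most $p$ vectors are appended, and all have norm at most $\delta$. They lie in the group generated by $\Lambda$ and the initial list, so they have polynomial size. At termination, every $z\in\Gamma\setminus V$ has a projection longer than $\delta/(n\gamma_0)$. Thus the list is a valid answer.

Both claims now follow from Theorem 4.2. For the first, use the exact algorithm or any polynomial $\gamma_0$. For the second, use block size $\lceil\sqrt p\,\rceil$; for $p\le1$ the lattice problem is trivial. ∎

## 6 Weak Separation on Mixed-Integer Hulls

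A weak separation oracle with accuracy $K\ge1$ receives an objective $c$, a point $x\in\operatorname{conv}X$, and a number $\Phi>0$. It returns $y\in X$ with $c(x-y)>\Phi/K$, or asserts that $c(x-z)\le\Phi$ for all $z\in X$.

Let $f$ be convex with curvature at most $C$, meaning that

$$f(x+\theta(y-x))\le f(x)+\theta\,\nabla f(x)(y-x)+C\theta^2/2$$

for all $x,y\in\operatorname{conv}X$ and $\theta\in[0,1]$. For a starting point $x_1\in X$, put $2\Phi_0=\max_{z\in X}\nabla f(x_1)(x_1-z)$. With $K=1$, the parameter-free lazy conditional gradient algorithm of Braun, Pokutta, and Zink (2016, Section 4) reaches accuracy $\varepsilon$ after $O(C/\varepsilon+\log(2+\Phi_0/\varepsilon))$ weak separation calls. One linear minimization answers such a call, so we obtain the following.

**Corollary 6.1.** *In the setting of Theorem 5.1 or Theorem 5.2(1), suppose that the gradients supplied to the algorithm are rational of size at most $\tau$. Then an $\varepsilon$-minimizer of $f$ over $\operatorname{conv}X$ is found with*

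$$\bigl(C/\varepsilon+\log(2+\Phi_0/\varepsilon)\bigr)\cdot\mathrm{poly}(n,\log U,\tau)$$

*calls to the oracles of that theorem.*

Neither oracle can be dropped from Theorem 5.2. The examples below are standard; the second is the cropped cube of Chvátal, Cook, and Hartmann (1989).

**Proposition 6.2.** *Consider deterministic algorithms that are given $U$ and a point of $X$, and that minimize linear objectives over every $X$ as in Section 2.*

1. *With $\mathrm{AUG}_X$ alone, queried only at points of $X$, they need $\Omega(\sqrt U)$ calls, even for $n=p=2$.*
2. *With $\mathrm{SEP}_P$ alone, they need $2^n-1$ calls, even for $p=n$ and $U=2n$.*

*Proof.* For the first claim, let $U=m^2$ with $m\ge2$, and let $P$ be the polygon with vertices $(i,i^2)$ for integers $|i|\le m$. We minimize the second coordinate, starting at $(m,m^2)$.

The oracle will return only vertices. Let $E$ be the set of vertices seen so far. All earlier answers are also valid for the instance $\operatorname{conv}(E)\cap\mathbb Z^2$, which has a description with coefficients of absolute value at most $U$. So the next query point $x$, and the output, must lie in $\operatorname{conv}E$.

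Let $v$ be the best vertex in $E$ for the queried objective. If $v$ is better than $x$, the oracle returns $v$. Otherwise the two tie, and the oracle returns a better neighbor of $v$ in $P$, or correctly asserts optimality if there is none. The optimum $(0,0)$ is $m$ edges away from the start, so $m$ calls are needed.

For the second claim, given $y\in\{0,1\}^n$, let

$$P_y=\{x\in[0,1]^n:\ 2\|x-v\|_1\ge1\text{ for all }v\in\{0,1\}^n\setminus\{0,y\}\}.$$

These constraints are linear on the cube, and the integer points of $P_y$ are $0$ and $y$. We maximize the coordinate sum, starting at $0$.

The oracle answers according to $P_0$, returning a facet of the cube whenever one is violated. Each answer is invalid for at most one $P_y$ with $y\ne0$. The algorithm cannot output $0$ until all $2^n-1$ of these have been excluded. ∎

**Remark 6.3** (Directed augmentation can be harder than optimization). Given a binary linear code of length $m$, append $m+1$ zero coordinates and add the all-one word as a generator. This creates no new words of weight at most $m$. Let $H$ be a parity-check matrix of the resulting code, and consider the integer program

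$$Hx=2v,\qquad -1\le x_j\le1\ \text{ for all }j.$$

Every sign vector $x$ is feasible and $v$ is linear in $x$, so linear optimization is trivial. On the other hand, take $k\le m$ and a directed query at $0$ with cost $\|x\|_1-(k+1)x_j$. It decides whether some codeword of weight at most $k$ uses coordinate $j$. Such queries determine the minimum distance of the code, which is NP-hard to compute (Vardy, 1997).

## 7 Final Remarks

Theorem 5.1 settles the relation between augmentation and optimization for classes closed under changing bounds. For a single region, Theorem 5.2 shows that the number of oracle calls is polynomial, but it falls short of polynomial total time. That would follow from a polynomial-time, polynomial-factor approximation algorithm for the shortest vector problem. We do not know whether lattice reduction can be avoided there.

The degrees of our polynomials are large, and we make no claim about practical performance. In particular, Corollary 6.1 solves each linear problem exactly, although weak separation asks for much less. It would be useful to know whether a shorter chain suffices for weak separation, and whether chains can be cached and reused for nearby gradients.
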